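# Rational Optimization using Linear Sum-of-Squares Certificates of Fourth Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by the cost of semidefinite programming, this paper replaces the sum-of-squares (SOS) program of Lavaei, Sojoudi and Aghdam for the infimum of a rational function by a symmetric generalized eigenvalue problem with closed-form entries. First, every polynomial which is nonnegative on a box is given an SOS certificate that depends *linearly* on its coefficients. For a fixed degree and number of variables, the certificate has degree $O(R)$ and relative error $O(R^{-4})$. Earlier linear constructions have order at most two, and order four has been announced for the full semidefinite program. The resulting eigenvalues converge to the infimum of any rational function, with error $O(R^{-4})$ if the infimum is attained. It is then shown that no linear certificate for forms of degree at least four has a higher order. Finally, constraints are treated. The order four persists for an objective without poles on a compact region with linearly independent active gradients, once a penalty parameter is large enough. For arbitrary rational inequalities, convergence is proved without a rate.

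## I. INTRODUCTION

Many questions in control reduce to the global minimization of a rational function, with or without constraints. The following instances are among those collected in [1]:

- The design of decentralized controllers with the best achievable performance.
- Optimal model reduction and constrained identification.
- The computation of parametric stability margins, where positivity on a box is to be verified.

The work [1] approximates such an infimum by homogenizing the function, perturbing it, and searching for an SOS certificate on the unit ball. The search is a semidefinite program (SDP), whose unknowns are the Gram matrices of the certificate.

This paper shows that the search can be omitted. Suitable Gram matrices are given by one formula, which is linear in the data, so that only the smallest eigenvalue of a sparse matrix pencil remains to be computed. The certificate has degree $O(\varepsilon^{-1/4})$ for a perturbation of size $\varepsilon$. This is the order that the full SDP requires in the worst case [13], whereas the linear constructions known to the author give $O(\varepsilon^{-1/2})$ at best.

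The paper proceeds as follows. Section II reviews the existing methods. Section III presents the formula, the main result (Theorem 2), and a matching lower bound. Constraints are handled in Section IV. Section V contains three examples, and Section VI concludes the paper.

## II. PRELIMINARIES

Let $f$ and $h$ be polynomials in $x\in\mathbb R^n$, with $h\ge0$ and $h\not\equiv0$. The sign condition is no restriction, since $f/h=fh/h^2$. Define

$$\alpha_*=\inf\{f(x)/h(x):\ h(x)>0\}.\tag{1}$$

Choose an even $d\ge\max(4,\deg f,\deg h)$. Put $z=(x,\mu)$, $\bar f(z)=\mu^df(x/\mu)$ and $\bar h(z)=\mu^dh(x/\mu)$. The main result of [1] (Theorem 5 there, with Theorem 3 as its polynomial case) considers the supremum of all $\alpha$ for which

$$\bar f+\varepsilon-\alpha(\bar h+\varepsilon^2)=(1-|z|^2)\phi_1+\phi_2\tag{2}$$

holds with SOS polynomials $\phi_1,\phi_2$. It states that this supremum tends to $\alpha_*$ as $\varepsilon\to0$. The multipliers must be found by an SDP, and for their degrees [1] refers to general bounds.

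Related SDP methods for rational objectives or unbounded regions are given in [2]–[6]. The Jacobian relaxations [7], [8] are exact at a finite order under attainment and regularity assumptions. They also require an SDP, with constraints that depend on the objective.

Consider now the error of certificates of degree $2s$. The work [9] gives $O(s^{-1})$ on the sphere. The polynomial kernel method gives $O(s^{-2})$ on the sphere [10], the box [11] and the torus [12]. Its Gram matrices are linear in the objective, so they can be used without an SDP.

The recent announcement [13], supported by formal proofs in Lean, establishes the worst-case error $\Theta(s^{-4})$ for the box, the sphere, and Archimedean constraints with linearly independent active gradients. Thus the exponent four is not new for the SDP. The statements in [13] concern the existence of certificates, and do not provide a linear choice of them.

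Several hierarchies avoid the SDP by design:

- The eigenvalue hierarchy of [14] has error $O(s^{-1})$, and [15] shows that its order cannot exceed two.
- The harmonic hierarchies of [16] have error $O(s^{-2})$.
- The upper bounds of [17] are generalized eigenvalues, with worst-case error $\Theta(s^{-2})$ on the box [18].

To the author's knowledge, no hierarchy of this type is known to have order higher than two.

The proof below borrows two ideas. Averaging local certificates against a polynomial kernel comes from [9]–[12]. Gaining extra orders by writing a nonnegative function locally as a sum of squares comes from Fefferman and Phong [19]. Lemma 2 is a polynomial version of their decomposition, and related results on regularized cubics appear in [20].

The following classical facts will be used.

- *Banach's theorem* [21]: If a cubic form on a Euclidean space satisfies $|C(v)|\le c|v|^3$, then its symmetric trilinear form satisfies $|C[v_1,v_2,v_3]|\le c|v_1||v_2||v_3|$.
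- *Bernstein's inequality:* A trigonometric polynomial $F$ of degree at most $s$ satisfies $\max|F'|\le s\max|F|$.
- *Łojasiewicz's inequality* [22, Cor. 2.6.7]: Let $\varphi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\varphi=0$ wherever $\psi=0$. Then $|\varphi|^L\le C|\psi|$ for some constants $C>0$ and $L\ge2$.

## III. THE UNCONSTRAINED PROBLEM AS AN EIGENVALUE PROBLEM

### A. A Gram matrix which is linear in the polynomial

Fix integers $m\ge1$, $d\ge4$ and $R\ge d$. Let $\mathcal T$ be the space of real-valued trigonometric polynomials $p(\theta)=\sum_{|\eta|_1\le d}p_\eta e^{i\eta\cdot\theta}$ in $m$ variables. Write

$$\langle p\rangle=p_0,\qquad \nu(p)=\sum_\eta|p_\eta|\,|\eta|_1^4 .$$

Put $\omega=2\pi/R$ and $\kappa^2=64/(35R)$. Define $w(t)=\kappa\cos^4(\omega t/4)$ for $|t|\le R$, and $w(t)=0$ otherwise. Let

$$\chi=w^2*w^2,\qquad W(\xi)=\prod_{j=1}^m w(\xi_j),\qquad \rho=W^2,\qquad X(\xi)=\prod_{j=1}^m\chi(\xi_j),$$

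where $*$ denotes convolution.

Set $r=2R+d$ and $N=2r+1$. The matrices below are indexed by $k,l\in\{-r,\dots,r\}^m$. Define

$$M(p)_{kl}=p_{k-l}\left(2X\Big(\frac{k+l}2\Big)-\frac{X(k)+X(l)}2\right),\tag{3}$$

and let $B$ be the positive diagonal matrix with

$$B_{kk}=\Big(1+\frac1m\Big)^{-m}\prod_{j=1}^m\Big(\chi(k_j)+\frac1{mN}\Big).$$

Finally, put

$$\varepsilon_R=800\,d^4(40m^2)^dR^{-4},\qquad P(p)=M(p)+\varepsilon_R\langle p\rangle B.\tag{4}$$

The matrix $P(p)$ is Hermitian and linear in $p$. Three lemmas are needed to prove that it is positive semidefinite when $p\ge0$.

**Lemma 1:** The following statements hold.

a) $\int w^2=1$, the function $w'''$ is Lipschitz, and $|w^{(j)}|\le\kappa\omega^j$ almost everywhere for $0\le j\le4$.

b) $|(w^2)^{(j)}|\le\kappa\omega^jw$ for $j=1,2$.

c) $\chi$ is even, nonnegative and zero outside $(-2R,2R)$. Moreover, $\sum_{k\in\mathbb Z}\chi(k+t)=1$ for every real $t$.

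*Proof:* On $[-R,R]$ one has $w=\kappa\big(\frac38+\frac12\cos\frac{\omega t}2+\frac18\cos\omega t\big)$, and $w$ vanishes to fourth order at $\pm R$. Together with the mean value $35/128$ of $\cos^8$, this gives (a).

Let $c=\cos(\omega t/4)$ and $s=\sin(\omega t/4)$. Then (b) follows from

$$(w^2)'=-2\kappa\omega c^3s\,w,\qquad (w^2)''=\tfrac1{16}\kappa\omega^2(56c^2s^2-8c^4)\,w .$$

On $[-R,R]$, the function $w^2$ is a trigonometric polynomial of degree $4<2R$ in $\pi t/R$. Its sum over $2R$ equally spaced points of one period therefore equals its integral. Thus $\sum_kw^2(k+t)=1$, and convolution with $w^2$ gives (c). ∎

**Lemma 2:** Let $T$ be a polynomial of degree at most three in $m$ variables, and let $L>0$. If $T+L|z|^4\ge0$ on $\mathbb R^m$, then $T+90mL|z|^4$ is SOS.

*Proof:* One may assume $L=1$. Put $\Lambda=90m$, and let $\bar z$ minimize $T+\Lambda|z|^4$. Expand into homogeneous parts:

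$$T(\bar z+v)+|\bar z+v|^4=c+\ell(v)+H(v)+C(v)+|v|^4 .$$

Nonnegativity at $v$ and $-v$ yields

$$|\ell(v)+C(v)|\le c+H(v)+|v|^4.\tag{5}$$

Hence $c\ge0$, and $H(e)\ge-2\sqrt c$ for unit vectors $e$. The form $\hat H=H+3\sqrt c\,|v|^2$ thus satisfies $\hat H(e)\ge\sqrt c$.

The odd part $\ell+C$ at $v$, minus twice its value at $v/2$, equals $\frac34C(v)$. Therefore (5) gives

$$|C(v)|\le4c+2H(v)+\tfrac32|v|^4 .$$

If $\hat H(e)>0$, substitute $v=te$ with $t=\hat H(e)^{1/2}$. This gives $t^3|C(e)|\le4c-6\sqrt c\,t^2+\frac72t^4\le\frac72t^4$. If $\hat H(e)=0$, then $c=H(e)=0$, and letting $t\to0$ gives $C(e)=0$. In both cases,

$$|C(e)|\le\tfrac72\hat H(e)^{1/2}.\tag{6}$$

Choose orthonormal coordinates in which $\hat H=\sum\lambda_jv_j^2$, with $\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $v^j=(0,\dots,0,v_j,\dots,v_m)$ and $v^{m+1}=0$. Then $C(v^j)-C(v^{j+1})=v_jq_j(v)$, where

$$q_j=C[e_j,v^j,v^j]+C[e_j,v^j,v^{j+1}]+C[e_j,v^{j+1},v^{j+1}].$$

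Apply (6) and Banach's theorem on the span of $e_j,\dots,e_m$ to obtain $|q_j|\le\frac{21}2\sqrt{\lambda_j}\,|v|^2$. In particular, $q_j=0$ if $\lambda_j=0$. For $\lambda_j>0$,

$$\lambda_jv_j^2+v_jq_j+28|v|^4=\Big(\sqrt{\lambda_j}\,v_j+\frac{q_j}{2\sqrt{\lambda_j}}\Big)^2+\Big(28|v|^4-\frac{q_j^2}{4\lambda_j}\Big).$$

Since $(21/4)^2<28$, the last bracket is a product of two nonnegative quadratic forms, and is therefore SOS. Summing over $j$ and adding $(\sqrt c-\frac32|v|^2)^2$ shows that

$$c+H+C+\big(28m+\tfrac94\big)|v|^4\quad\text{is SOS.}\tag{7}$$

On the other hand, with $s=\bar z\cdot v$,

$$|\bar z+v|^4=4|\bar z|^2s+\tfrac13|v|^4+\Big[|\bar z|^4+2(|\bar z|^2|v|^2-s^2)+6\big(s+\tfrac13|v|^2\big)^2\Big],$$

and the square bracket is SOS. The terms of $T(\bar z+v)+\Lambda|\bar z+v|^4$ which are linear in $v$ cancel, by the choice of $\bar z$. This polynomial is consequently an SOS plus $c+H+C+(30m+\frac23)|v|^4$. The result follows from (7), because $30m+\frac23\ge28m+\frac94$. ∎

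The squares in Lemma 2 depend nonlinearly on $T$. The next step compares them with a linear expression. For a polynomial $q$, define

$$F_q(a,b)=2q\Big(\frac{a+b}2\Big)-\frac{q(a)+q(b)}2,\qquad a,b\in\mathbb R^m .$$

Let $U$ be a finite complex combination of translates of $W$, and let $D=i\nabla$. For a weight $\varrho$, put

$$[a^\beta b^\gamma,U]_\varrho=\int_{\mathbb R^m}\varrho\,(D^\beta U)\,\overline{D^\gamma U}\,d\xi .$$

Extend this linearly to polynomials $F(a,b)$ of total degree at most four. Integration by parts, justified by Lemma 1(a), gives for $\varrho\in C^1$ and $\deg F\le3$

$$[(a_j-b_j)F,U]_\varrho=[F,U]_{-i\partial_j\varrho}.\tag{8}$$

Below, $\|\nabla^2\rho\|$ is the Frobenius norm of the Hessian. By Lemma 1(b) it vanishes where $\rho=0$, and quotients by $\rho$ are taken to be zero there.

**Lemma 3:** Let $\deg T\le3$ and $\Lambda>0$. If $T+\Lambda|z|^4$ is SOS, then

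$$[F_T,U]_\rho\ge-\Lambda\int\Big(2\rho|\Delta U|^2+\frac m2\frac{\|\nabla^2\rho\|^2}{\rho}|U|^2\Big)d\xi .\tag{9}$$

*Proof:* Let $g$ be a real polynomial of degree at most two, with quadratic part $G$. Since $g(\frac{a+b}2)=\frac12(g(a)+g(b))-\frac14G(a-b)$, one has

$$F_{g^2}=g(a)g(b)-\tfrac12\big(g(a)+g(b)\big)G(a-b)+\tfrac18G(a-b)^2 .$$

It results from (8) that

$$[F_{g^2},U]_\rho=\int\Big(\rho|g(D)U|^2+(G(\nabla)\rho)\operatorname{Re}\big(\bar U\,g(D)U\big)+\tfrac18(G(\nabla)^2\rho)|U|^2\Big).\tag{10}$$

By completing the square, the first two terms of the integrand have a sum of at least $-(G(\nabla)\rho)^2|U|^2/(4\rho)$.

Write $T+\Lambda|z|^4=\sum_jg_j^2$. Then $\deg g_j\le2$ and $\sum_jG_j^2=\Lambda|z|^4$. Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $\nabla^2\rho(\xi)$. The Cauchy–Schwarz inequality gives

$$\sum_j(G_j(\nabla)\rho)^2\le\|\nabla^2\rho\|^2\sum_{j,t}G_j(e_t)^2=\Lambda m\|\nabla^2\rho\|^2 .$$

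Now sum (10) over $g=g_j$, and subtract $\Lambda$ times (10) for $g=|z|^2$. The terms with fourth derivatives of $\rho$ cancel, leaving

$$[F_T,U]_\rho\ge-\Lambda\int\Big(\frac m4\frac{\|\nabla^2\rho\|^2}\rho|U|^2+\rho|\Delta U|^2+|\Delta\rho|\,|\Delta U|\,|U|\Big).$$

The last term is at most $\rho|\Delta U|^2+(\Delta\rho)^2|U|^2/(4\rho)$. Since $(\Delta\rho)^2\le m\|\nabla^2\rho\|^2$, this proves (9). ∎

**Theorem 1:** Let $v(\theta)$ be the vector with entries $e^{-ik\cdot\theta}$. For every $p\in\mathcal T$,

$$v(\theta)^*P(p)\,v(\theta)=p(\theta)+\varepsilon_R\langle p\rangle .\tag{11}$$

If $p\ge0$, then

$$M(p)+800\,(13m)^d\,\nu(p)R^{-4}B\succeq0 .\tag{12}$$

If moreover $p\not\equiv0$, then $P(p)$ is positive definite.

*Proof:* Fix $\eta$ with $|\eta|_1\le d$. By Lemma 1(c), the bracket in (3) sums to $2-1=1$ over all $k,l\in\mathbb Z^m$ with $k-l=\eta$. It vanishes unless both $k$ and $l$ lie in the index set. Also $\operatorname{tr}B=1$. These facts prove (11).

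Let now $p\ge0$. A constant $p$ gives a nonnegative diagonal matrix $M(p)$, so assume $\nu(p)>0$. For $J\subset\{1,\dots,m\}$, define

$$\beta_J(k)=\kappa^{2|J|}\prod_{j\notin J}\chi(k_j).$$

Since $N\le7R$, one has $1/(mN)\ge\kappa^2/(13m)$. Expanding the product in $B_{kk}$ yields

$$\sum_J(13m)^{-|J|}\beta_J(k)\le3B_{kk}.\tag{13}$$

Fix a complex vector $u$. For $y\in[0,2\pi]^m$, let

$$U_y(\xi)=\sum_lu_le^{il\cdot y}W(\xi-l),\qquad T_y(z)=\sum_\eta p_\eta e^{i\eta\cdot y}\sum_{j=0}^3\frac{(i\eta\cdot z)^j}{j!}.$$

Thus $T_y$ is the cubic Taylor polynomial of $p$ at $y$. Denote by $S$ the average of $[F_{T_y},U_y]_\rho$ over $y$. This number is first bounded from below, and then compared with $u^*M(p)u$.

*Step 1.* Taylor's theorem gives $T_y(z)+\frac1{24}\nu(p)|z|^4\ge p(y+z)\ge0$ for all $z$. By Lemma 2, the inequality (9) applies to every $T_y$ with $\Lambda=4m\nu(p)$. Averaging over $y$ removes the cross terms on its right side, so that

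$$S\ge-\Lambda\sum_k|u_k|^2\int\Big(2\rho(\xi)\,(\Delta W(\xi-k))^2+\frac m2\frac{\|\nabla^2\rho(\xi)\|^2}{\rho(\xi)}\rho(\xi-k)\Big)d\xi .$$

By Lemma 1, applied coordinate by coordinate,

$$\int\rho(\xi)(\partial_j^2W(\xi-k))^2d\xi\le\omega^4\beta_{\{j\}}(k),\qquad \int\frac{(\partial_j\partial_t\rho(\xi))^2}{\rho(\xi)}\rho(\xi-k)\,d\xi\le\omega^4\beta_{\{j,t\}}(k).$$

Use $(\Delta W)^2\le m\sum_j(\partial_j^2W)^2$ and (13). The integral in the bound for $S$ is then at most

$$m\omega^4\Big(\frac52\sum_j\beta_{\{j\}}(k)+\sum_{j<t}\beta_{\{j,t\}}(k)\Big)\le3m(13m)^2\omega^4B_{kk}.$$

Since $d\ge4$, one has $12m^2(13m)^2\le\frac18(13m)^d$. Hence

$$S\ge-\tfrac18(13m)^d\omega^4\nu(p)\,u^*Bu .\tag{14}$$

*Step 2.* For indices $k,l$ and $\eta=k-l$, define

$$E(s,t)=\int\rho(\xi)\,W(\xi-l-s\eta)\,W(\xi-k+t\eta)\,d\xi ,$$

$$e_{kl}(\tau)=2E\big(\tfrac\tau2,\tfrac\tau2\big)-\tfrac12E(\tau,0)-\tfrac12E(0,\tau).$$

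One has $E(\frac12,\frac12)=X(\frac{k+l}2)$, $E(1,0)=X(k)$ and $E(0,1)=X(l)$. Therefore $M(p)_{kl}=p_\eta e_{kl}(1)$.

In $[F_{T_y},U_y]_\rho$, a factor $i\eta\cdot a$ acts as $-\eta\cdot\nabla$ on $U_y$, and a factor $i\eta\cdot b$ acts as $\eta\cdot\nabla$ on $\bar U_y$. These operations correspond to $\partial_s$ and $\partial_t$ applied to $E$. Averaging over $y$ retains exactly the terms with $k-l=\eta$. Consequently,

$$S=\sum_{k,l}\bar u_ku_l\,p_{k-l}\sum_{j=0}^3\frac{e_{kl}^{(j)}(0)}{j!}.$$

Let $J$ be the support of $\eta$, so that $|J|\le d$ and $\beta_J(k)=\beta_J(l)$. The function $E$ is a product of one-dimensional integrals, and the factor for $j\notin J$ is the constant $\chi(k_j)$. By Lemma 1(a) and the Leibniz rule, every fourth-order partial derivative of $E$ is bounded by $\omega^4|\eta|_1^4\beta_J(k)$. Thus $|e_{kl}^{(4)}|$ is at most three times this number, and

$$\Big|e_{kl}(1)-\sum_{j=0}^3\frac{e_{kl}^{(j)}(0)}{j!}\Big|\le\tfrac18\omega^4|\eta|_1^4\beta_J(k)\le\tfrac38(13m)^d\omega^4|\eta|_1^4\sqrt{B_{kk}B_{ll}} .$$

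Applying the Cauchy–Schwarz inequality for each fixed $\eta$ gives

$$|u^*M(p)u-S|\le\tfrac38(13m)^d\omega^4\nu(p)\,u^*Bu .\tag{15}$$

Since $\frac12(2\pi)^4<800$, the inequalities (14) and (15) prove (12).

Finally, $p\ge0$ implies $|p_\eta|\le\langle p\rangle$. There are at most $(3m)^d$ frequencies, so $\nu(p)\le d^4(3m)^d\langle p\rangle$. If $p\not\equiv0$, then $\langle p\rangle>0$, and the coefficient of $B$ in (12) is strictly smaller than $\varepsilon_R\langle p\rangle$. Hence $P(p)\succ0$. ∎

### B. The infimum of a rational function

Let $\mathcal C=[-1,1]^m$. A polynomial $p(z)$ of degree at most $d$ will be identified with $p(\cos\theta_1,\dots,\cos\theta_m)\in\mathcal T$. The matrix $P(p)$ is then real and symmetric.

Let $p,q$ have degree at most $d$, with $q\ge0$ on $\mathcal C$ and $q\not\equiv0$. By Theorem 1, $P(q)\succ0$. Therefore

$$\alpha_R(p,q)=\max\{\alpha:\ P(p)-\alpha P(q)\succeq0\}$$

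is the smallest eigenvalue of a symmetric definite pencil.

**Lemma 4:** Write $\alpha_R=\alpha_R(p,q)$.

a) If $p-\alpha q\ge0$ on $\mathcal C$, then $\alpha\le\alpha_R$.

b) For every $z\in\mathcal C$,
$$\alpha_R\le\frac{p(z)+\varepsilon_R\langle p\rangle}{q(z)+\varepsilon_R\langle q\rangle}.$$

c) If $p-\alpha q$ is nonnegative on $\mathcal C$ and vanishes at a point $z_*\in\mathcal C$ with $q(z_*)>0$, then
$$0\le\alpha_R-\alpha\le\varepsilon_R\frac{\langle p-\alpha_Rq\rangle}{q(z_*)}\le\varepsilon_R\frac{\langle p-\alpha q\rangle}{q(z_*)} .$$

*Proof:* Part (a) follows from Theorem 1 and the linearity of $P$. Since $P(p-\alpha_Rq)\succeq0$, the identity (11) gives $p-\alpha_Rq+\varepsilon_R\langle p-\alpha_Rq\rangle\ge0$ on $\mathcal C$. This is (b). Evaluating the same inequality at $z_*$ and using (a) gives (c). ∎

The main result can now be presented.

**Theorem 2:** Consider the problem (1), with $\bar f,\bar h,d$ as in Section II and $m=n+1$. For $R\ge d$, let $\alpha_R$ be the smallest eigenvalue of the pencil $P(\bar f)-\alpha P(\bar h)$.

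i) One has $\alpha_R\ge\alpha_*$, and $\alpha_R\to\alpha_*$ as $R\to\infty$. This includes the case $\alpha_*=-\infty$.

ii) There are SOS polynomials $\phi_1,\phi_2$ of degree at most $2m(2R+d)$ such that
$$\bar f+\varepsilon_R\langle\bar f\rangle-\alpha_R\big(\bar h+\varepsilon_R\langle\bar h\rangle\big)=(1-|z|^2)\phi_1+\phi_2 .\tag{16}$$
With respect to fixed vectors of polynomials, their Gram matrices are block diagonal with all blocks equal to $P(\bar f-\alpha_R\bar h)$.

iii) If the infimum is attained at $x_*$, then
$$0\le\alpha_R-\alpha_*\le\varepsilon_R\,\langle\bar f-\alpha_R\bar h\rangle\,\frac{\max(1,\|x_*\|_\infty)^d}{h(x_*)}=O(R^{-4}).\tag{17}$$

iv) If $\alpha_*$ is finite but not attained, then $\alpha_R-\alpha_*=O(R^{-\vartheta})$ for some $\vartheta>0$ depending on $f$ and $h$.

*Proof:* The points with $\mu\ne0$ and $\bar h>0$ are dense. Hence, if $\alpha_*$ is finite, $\bar f-\alpha_*\bar h\ge0$ everywhere, and Lemma 4(a) gives $\alpha_R\ge\alpha_*$.

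For any $x$ with $h(x)>0$, the point $z=(x,1)/\max(1,\|x\|_\infty)$ belongs to $\mathcal C$. Lemma 4(b) at this point gives $\limsup\alpha_R\le f(x)/h(x)$, which proves (i). Lemma 4(c), at the point obtained from $x_*$, proves (iii).

For (iv), let $\psi(\varepsilon)$ be the minimum over $\mathcal C$ of $(\bar f+\varepsilon\langle\bar f\rangle)/(\bar h+\varepsilon\langle\bar h\rangle)$. The preceding arguments show that $\psi\ge\alpha_*$ and that $\psi(\varepsilon)\to\alpha_*$ as $\varepsilon\to0$. Thus $\psi-\alpha_*$ extends to a continuous semialgebraic function on $[0,1]$ which vanishes at $0$. Łojasiewicz's inequality bounds it by a constant times a positive power of $\varepsilon$. Since $\alpha_R\le\psi(\varepsilon_R)$, part (iv) follows.

For (ii), put $Q=P(\bar f-\alpha_R\bar h)\succeq0$ and $z_j=\cos\theta_j$. Expressing $\cos k\theta$ and $\sin k\theta/\sin\theta$ by Chebyshev polynomials gives

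$$v(\theta)=\sum_J(-i)^{|J|}\Big(\prod_{j\in J}\sin\theta_j\Big)v_J(z),$$

where $v_J$ is a vector of real polynomials of degree at most $mr-|J|$. Average (11) over the sign changes $\theta_j\to-\theta_j$. This shows that the left side of (16) equals

$$\sum_Jv_J^TQv_J\prod_{j\in J}(1-z_j^2).$$

With $t=1-|z|^2$, one has $1-z_j^2=t+\sum_{l\ne j}z_l^2$. Separate the even and odd powers of $t$ to write $\prod_{j\in J}(1-z_j^2)=\sigma_J+t\sigma_J'$. Here $\sigma_J$ and $\sigma_J'$ are SOS, and both terms have degree at most $2|J|$. The choices $\phi_1=\sum_J\sigma_J'\,v_J^TQv_J$ and $\phi_2=\sum_J\sigma_J\,v_J^TQv_J$ complete the proof. ∎

**Remark 1:** The identity (16) is (2) with the two perturbations replaced by $\varepsilon_R\langle\bar f\rangle$ and $\varepsilon_R\langle\bar h\rangle$. By (i) and (ii), $\alpha_R$ lies between $\alpha_*$ and the value of that SOS program with unrestricted degrees. Solving the SDP with the same perturbations would therefore not give a better estimate.

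**Remark 2:** On the box and on the sphere, one eigenvalue gives a computable two-sided enclosure. For a polynomial $p$, Lemma 4(c) with $q=1$ yields

$$\alpha_R-\varepsilon_R(\langle p\rangle-\alpha_R)\le\min_{\mathcal C}p\le\alpha_R .$$

For a form $p$ of even degree $d$, the choice $q=|z|^d$ yields

$$\alpha_R-\varepsilon_R\langle p-\alpha_Rq\rangle\le\min_{|z|=1}p\le\alpha_R .$$

Both intervals have length $O(R^{-4})$.

**Remark 3:** The pencil has order $N^m$, and each row has at most $(3m)^d$ nonzero entries. The constant in (4) is polynomial in $m$ for fixed $d$, but it is large and has not been optimized. No claim about practical running times is made here.

### C. The order four cannot be improved

It is now shown that no linear rule has a higher order. This holds even for $n=1$, where nonnegative polynomials are SOS and the SDP has no error.

**Theorem 3:** Let $m\ge2$, let $d\ge4$ be even, and let $V(z)$ be a vector of real polynomials of degree at most $s$, where $s\ge1$. Let $Q$ be a linear map from forms of degree $d$ to real symmetric matrices. Assume that every nonnegative form $p$ satisfies $Q(p)\succeq0$ and

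$$\max_{|z|=1}\big|V^TQ(p)V-p\big|\le\varepsilon\max_{|z|=1}p .$$

Then $\varepsilon>10^{-6}s^{-4}$.

*Proof:* Restrict $V$ to the circle $z(t)=(\cos t,\sin t,0,\dots,0)$, and put

$$K_p(t,t')=V(z(t))^TQ(p)V(z(t')).$$

A quartic form in $z_1,z_2$ is identified with its product by $(z_1^2+z_2^2)^{(d-4)/2}$.

Let $\tau=1/(4s)$ and $\delta=2\sin(\tau/2)\ge1/(5s)$. Let $\ell_1,\ell_2,\ell$ be the linear forms in $z_1,z_2$ which equal $\sin t$, $\sin(\tau-t)$ and $\cos(t-\tau/2)$ on the circle. Then $\ell_1+\ell_2=\delta\ell$, and so

$$\delta^4\ell^4=\ell_1^2(\ell_1+2\ell_2)^2+\ell_2^2(\ell_2+2\ell_1)^2-2\ell_1^2\ell_2^2 .\tag{18}$$

Each of the first two forms on the right is at most $9$ on the sphere. It vanishes at one of the points $z(0),z(\tau)$, and is at most $\delta^4$ at the other. The form $\ell_1^2\ell_2^2$ is at most $1$ and vanishes at both points.

For $p\ge0$ one has $K_p(t,t')^2\le K_p(t,t)K_p(t',t')$. Hence (18) and the linearity of $Q$ imply

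$$\delta^4K_{\ell^4}(0,\tau)\le2\sqrt{9\varepsilon(\delta^4+9\varepsilon)}+2\varepsilon .$$

Suppose that $\varepsilon\le\delta^4/200$. Then $K_{\ell^4}(0,\tau)<0.45$.

On the other hand, $K_{\ell^4}(0,\cdot)$ is a trigonometric polynomial of degree at most $s$, bounded in absolute value by $1+\varepsilon$. Bernstein's inequality gives

$$K_{\ell^4}(0,\tau)\ge\cos^4(\tau/2)-\varepsilon-\tfrac14(1+\varepsilon)>0.7 .$$

This contradiction shows that $\varepsilon>\delta^4/200>10^{-6}s^{-4}$. ∎

The construction of $\phi_2$ in Theorem 2, applied to $P(p)$, satisfies these assumptions with $s=m(2R+d)$ and $\varepsilon=m^{d/2}\varepsilon_R$. Thus, for fixed $m\ge2$ and even $d\ge4$, the best error of a linear certificate is $\Theta(s^{-4})$.

## IV. THE CONSTRAINED PROBLEM AS AN EIGENVALUE PROBLEM

As in [1], the constraints will be moved into the objective. In this section $\alpha_*$ denotes the infimum of $f/h$ over a region $\mathcal D$.

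### A. A compact region with regular constraints

Let $\mathcal D=\{x:\ g_1(x)\ge0,\dots,g_K(x)\ge0\}$, where the $g_j$ are polynomials. Assume that:

1. $\mathcal D$ is nonempty and compact.
2. The gradients of the active constraints are linearly independent at every point of $\mathcal D$.
3. $h$ has no zero in $\mathcal D$.

After scaling, one may suppose that $\mathcal D\subset[-1,1]^n$ and that $g_j\le1$ on $\mathcal D$.

Put $z=(x,y)\in\mathbb R^m$ with $m=n+K$, and $c_j(z)=g_j(x)-y_j^2$. Let $A$ be the Jacobian matrix of $c$, and let $\Gamma=AA^T$. Clearing the denominators in Fletcher's exact penalty function [23] leads to the polynomials

$$p_\lambda=fh\det\Gamma-c^T\operatorname{adj}(\Gamma)A\,(h\nabla f-f\nabla h)+\lambda|c|^2,\qquad q=h^2\det\Gamma\ge0 .$$

Choose $d\ge4$ to bound their degrees.

**Theorem 4:** Under the assumptions 1–3, there is a number $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$,

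$$0\le\alpha_R(p_\lambda,q)-\alpha_*=O(R^{-4}).$$

*Proof:* The set $Z=\{c=0\}$ is compact, lies in $\mathcal C$, and projects onto $\mathcal D$. If $t^TA=0$ at a point of $Z$, then $t_jy_j=0$ for all $j$. So $t$ is supported on the active constraints, and $t=0$ by assumption 2. Hence $Z$ is a smooth manifold, and $q>0$ on $Z$.

Put $\varphi=f/h$. Near $Z$,

$$p_0-\alpha_*q=q\,\big(\varphi-\alpha_*-c^T\Gamma^{-1}A\nabla\varphi\big).\tag{19}$$

Let $z^0$ be a point of $Z$ nearest to $z$. Then $z-z^0=A(z^0)^Tt$ for some $t$, and $c(z)=\Gamma(z^0)t+O(|t|^2)$. Thus $|t|=O(|c(z)|)$, and

$$(c^T\Gamma^{-1}A\nabla\varphi)(z)=t^TA(z^0)\nabla\varphi(z^0)+O(|t|^2)=\varphi(z)-\varphi(z^0)+O(|t|^2).$$

These estimates are uniform near $Z$, by compactness. Since $\varphi(z^0)\ge\alpha_*$, the right side of (19) is at least $-C|c|^2$ in a neighborhood of $Z$, for some constant $C$. On the rest of $\mathcal C$, $|c|$ is bounded away from zero.

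Therefore $p_\lambda-\alpha_*q\ge0$ on $\mathcal C$ for all large $\lambda$. This polynomial vanishes at any point of $Z$ lying over a minimizer, and Lemma 4(c) applies. ∎

**Remark 4:** The threshold $\lambda_0$ depends on the data. If it is unknown, the choice $\lambda=\ln R$ gives the error $O(R^{-4}\ln R)$, by the same lemma.

### B. Arbitrary rational constraints

Let $h,u_1,\dots,u_K$ be nonzero polynomials, and consider

$$\mathcal D=\{x:\ h(x)\ne0,\ u_j(x)\ne0,\ g_j(x)/u_j(x)\ge0\ \text{ for } j=1,\dots,K\}.$$

Nothing is assumed about $\mathcal D$, and no bound on the region or on the infimum is required. With $u=u_1\cdots u_K$, define

$$p=fhu^2,\qquad q=h^2u^2,\qquad c=\sum_j(g_ju_j-y_j^2)^2 .$$

Choose an even $d\ge4$ strictly larger than their degrees. Let $\bar p,\bar q,\bar c$ be their homogenizations of degree $d$ in the $m=n+K+1$ variables $(x,y,\mu)$.

**Theorem 5:** As $R\to\infty$,

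$$\alpha_R\Big(\bar p+R^2\bar c+\frac1{\ln R},\ \bar q\Big)\longrightarrow\alpha_* .$$

This includes $\alpha_*=-\infty$, and $\alpha_*=+\infty$ when $\mathcal D$ is empty.

*Proof:* Each $x\in\mathcal D$ gives a point $z\in\mathcal C$ with $\bar c(z)=0$, $\bar q(z)>0$ and $\bar p(z)/\bar q(z)=f(x)/h(x)$. Since $R^2\varepsilon_R\to0$, Lemma 4(b) shows that the upper limit is at most $\alpha_*$.

Conversely, fix a real $\alpha\le\alpha_*$ and consider a zero of $\bar c$. If $\mu=0$, or if $hu$ vanishes at $x/\mu$, then $\bar p=\bar q=0$ there. Otherwise $x/\mu\in\mathcal D$. In every case $\bar p-\alpha\bar q\ge0$ at that zero.

By Łojasiewicz's inequality, $t=\max(0,\alpha\bar q-\bar p)$ satisfies $t^L\le C\bar c$ on $\mathcal C$ for some $L\ge2$. Hence

$$\bar p-\alpha\bar q+R^2\bar c\ \ge\ -t+R^2t^L/C\ \ge\ -(C/R^2)^{1/(L-1)}.$$

The right side exceeds $-1/\ln R$ for large $R$. By Lemma 4(a), the eigenvalue is then at least $\alpha$. ∎

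## V. ILLUSTRATIVE EXAMPLES

The following calculations are analytical.

**Example 1:** The choice of weights in (3) can be understood from $m=1$ and $p=1-\cos\theta$. Since $p(0)=0$, an exact positive semidefinite Gram matrix must have zero row sums. The $k$th row sum of $M(p)$ is

$$\tfrac14\Big(\chi(k-1)-4\chi(k-\tfrac12)+6\chi(k)-4\chi(k+\tfrac12)+\chi(k+1)\Big),$$

which is a fourth difference of $\chi$. The simpler weight $\chi(\frac{k+l}2)$ would leave a second difference.

**Example 2:** Consider the forms $p=z_1^4z_2^2+z_1^2z_2^4+z_3^6$ and $q=z_1^2z_2^2z_3^2$, which have common real zeros. The infimum of $p/q$ is $3$, attained at $(1,1,1)$, and the Motzkin form $p-3q$ is not SOS. Here $\langle p\rangle=11/16$ and $\langle q\rangle=1/8$. Lemma 4(c) gives

$$3\le\alpha_R(p,q)\le3+\tfrac5{16}\varepsilon_R .$$

**Example 3:** The polynomial $f=x_1^2+(x_1x_2-1)^2$ has the unattained infimum $0$. With $h=1$ and $d=4$, one finds $\langle\bar f\rangle=7/8$. Applying Lemma 4(b) at the point obtained from $x=(1/t,t)$, with $t\ge1$, gives $\alpha_R\le t^{-2}+\frac78\varepsilon_Rt^4$. Once $\varepsilon_R\le1$, the choice $t=\varepsilon_R^{-1/6}$ yields

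$$0\le\alpha_R\le2\varepsilon_R^{1/3}=O(R^{-4/3}).$$

## VI. CONCLUSIONS

This paper gives Gram matrices for the SOS approach of [1] in closed form, so that each SDP is replaced by one generalized eigenvalue. The eigenvalues converge to the infimum of every rational function, and the error is $O(R^{-4})$ when the infimum is attained. The certificates are linear in the data and have the highest order possible for linear certificates of forms of degree at least four. The same order holds on compact regions with regular constraints and no poles, for a sufficiently large penalty parameter. For arbitrary rational constraints only convergence has been established. Finding the best rate in that case, and reducing the constant in (4), remain open.

## References

[1] J. Lavaei, S. Sojoudi and A. G. Aghdam, "Constrained optimization using sum-of-squares techniques," Concordia University, Montréal.

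[2] D. Jibetean and E. de Klerk, "Global optimization of rational functions: a semidefinite programming approach," *Math. Program.*, vol. 106, 2006.

[3] D. Jibetean and M. Laurent, "Semidefinite approximations for global unconstrained polynomial optimization," *SIAM J. Optim.*, vol. 16, 2005.

[4] N. H. A. Mai, J.-B. Lasserre and V. Magron, "Positivity certificates and polynomial optimization on non-compact semialgebraic sets," arXiv:1911.11428.

[5] N. H. A. Mai and V. Magron, "On the complexity of Putinar–Vasilescu's Positivstellensatz," arXiv:2104.11606.

[6] L. Huang, J. Nie and Y.-X. Yuan, "Homogenization for polynomial optimization with unbounded sets," arXiv:2112.15289.

[7] J. Nie, "An exact Jacobian SDP relaxation for polynomial optimization," *Math. Program.*, vol. 137, 2013.

[8] F. Guo, L. Wang and G. Zhou, "Minimizing rational functions by exact Jacobian SDP relaxation applicable to finite singularities," arXiv:1205.6442.

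[9] B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," *Math. Z.*, vol. 220, 1995.

[10] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," *Math. Program.*, vol. 190, 2021.

[11] M. Laurent and L. Slot, "An effective version of Schmüdgen's Positivstellensatz for the hypercube," *Optim. Lett.*, vol. 17, 2023.

[12] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, vol. 33, 2023.

[13] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[14] B. Lovitz and N. Johnston, "A hierarchy of eigencomputations for polynomial optimization on the sphere," arXiv:2310.17827.

[15] A. Taveira Blomenhofer and M. Laurent, "Moment-SOS and spectral hierarchies for polynomial optimization on the sphere and quantum de Finetti theorems," arXiv:2412.13191.

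[16] S. Cristancho and M. Velasco, "Harmonic hierarchies for polynomial optimization," *SIAM J. Optim.*, vol. 34, 2024.

[17] J.-B. Lasserre, "A new look at nonnegativity on closed sets and polynomial optimization," *SIAM J. Optim.*, vol. 21, 2011.

[18] E. de Klerk and M. Laurent, "Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube," *Math. Oper. Res.*, vol. 45, 2020.

[19] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," *Proc. Natl. Acad. Sci. USA*, vol. 75, 1978.

[20] W. Zhu and C. Cartis, "Sufficiently regularized nonnegative quartic polynomials are sum-of-squares," arXiv:2601.20418, 2026.

[21] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[22] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[23] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in *Integer and Nonlinear Programming*, North-Holland, 1970.
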